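\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newcommand{\Ing}{\operatorname{Ing}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\title{Anchored Copy Programs Cannot Bound\\ the Ingleton Score by $1/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chang proved that four finite random variables violate Ingleton's inequality by at most $19/124\approx0.1532$ times their joint entropy. We observe that the copy program behind this bound is \emph{anchored}: the conditioning tuple of every step contains one fixed original variable, or determines it on the face $H(CD)=H(ABCD)$. We prove that anchored programs cannot lower the bound to $0.1255$, and in particular not to $1/8$, however many steps and auxiliary variables they use. This remains true when arbitrarily many anchored programs, with different anchors, are combined through the fifteen original entropy coordinates, and when all catalogue constraints considered by Chang are added. Programs anchored at $C$ or $D$ cannot, by themselves, go below $5/32$. The main construction combines discriminants of lattices of Lorentzian signature with an explicit function on bipartite graphs. These results limit a method of proof; they are not lower bounds on the violation attained by distributions.
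\end{abstract}

\section{Introduction}

The best known upper bounds on the amount by which entropies can violate Ingleton's inequality~\cite{Ingleton} come from linear programs built with the copy lemma~\cite{ZY,DFZ}. Longer copy programs have repeatedly given better bounds, and it is natural to ask how far this can continue.

For a vector $h$ indexed by the nonempty subsets of $N=\{A,B,C,D\}$, put
\begin{equation}
\begin{aligned}
\Ing(h)={}&h_{AB}+h_{AC}+h_{AD}+h_{BC}+h_{BD}\\
&-h_A-h_B-h_{CD}-h_{ABC}-h_{ABD}.
\end{aligned}
\end{equation}
We call $-\Ing(h)/h_N$ the \emph{score} of $h$, and write $M$ for the supremum of the scores of nonzero entropy vectors of four finite random variables.

Shannon's inequalities give $M\le1/4$, and the Zhang--Yeung inequality gives $M\le1/6$. Dougherty, Freiling, and Zeger~\cite{DFZ} reached $3/19$. Chang~\cite{Chang} derived $5/32$ from two inequalities in the catalogues~\cite{DFZ,Cs13,Cs16}, and then $19/124$ from a new copy program. In the other direction, Mat\'u\v s and Csirmaz~\cite{MC} obtained a score of about $0.09243$, which Boston and Nan~\cite{BN} raised to about $0.09250$.

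The three programs behind Chang's two bounds have a common feature: all their steps are, in effect, taken conditionally on $A$. We call such programs \emph{anchored} (Section~\ref{sec:anchored}). We show that no family of anchored programs, combined through the original coordinates, gives an upper bound on $M$ smaller than
\begin{equation}
\rho=\frac{2\ln\frac{56}{37}+\frac3{17}\ln\frac43}
{4\ln\frac{148}{27}+\frac{12}{17}\ln\frac43}
=0.12550\ldots>\frac18 .
\label{eq:rho}
\end{equation}
Thus anchored programs can close less than half of the gap between the bounds of~\cite{Chang} and~\cite{BN}. The proof occupies Sections~\ref{sec:lattice}--\ref{sec:main}. It uses the simpler fact, proved in Section~\ref{sec:532}, that programs anchored at $C$ or $D$ cannot go below $5/32$.

The closest earlier limitations concern finitely many programs. Mat\'u\v s~\cite{MatusAd} showed that a single copy step on four variables yields only the Zhang--Yeung inequalities. Csirmaz~\cite{Book} determined by computer the consequences of book extensions with up to nine pages. Chang~\cite{Chang} certified the exact optimum of the $213$ catalogued programs, with and without the new one. We know of no earlier barrier for the score, above the known lower bounds on $M$, that covers Chang's program together with programs of unbounded length.

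Several tools in the proof are borrowed. Submodularity of the logarithmic covolume is classical~\cite{Stuhler,Grayson}. Minimizing over supersets and then gluing along a minimizer is Hrushovski's method~\cite{Hrushovski}. Boege~\cite{Boege} obtained copy extensions by orthogonal gluing of positive definite matrices, and the minimum in~\eqref{eq:f} is modelled on a polymatroid operation from~\cite{Book,MC}.

\section{Preliminaries}

Juxtaposition of sets and elements denotes union. A \emph{polymatroid} on a finite set $E$ is a nondecreasing set function $f$ with $f(\varnothing)=0$ and
\begin{equation}
f(ZX)+f(ZY)\ge f(Z)+f(ZXY)
\label{eq:sub}
\end{equation}
for all $Z\subseteq E$ and distinct $X,Y\in E\setminus Z$. These conditions are equivalent to the Shannon inequalities.

We follow the conventions of~\cite{Chang}. A \emph{copy program} is a finite sequence of steps $F=X:Z$. Here $X$ and $Z$ are disjoint tuples from the set $O$ of variables existing before the step, and $F$ has one new variable for each component of $X$. A component may be a group of variables. The step imposes
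\begin{align}
H(F_SW)&=H(X_SW),\label{eq:C1}\\
I(F;O\setminus Z\mid Z)&=0,\label{eq:C2}\\
H(F_SX_{S'}W)&=H(X_SF_{S'}W)\label{eq:C3}
\end{align}
for all sets $S,S'$ of components and all $W\subseteq Z$. The \emph{block} of a program is the cone of polymatroids on its original and new variables that satisfy these equalities for every step. A vector $h$ \emph{extends} to the block if it is the restriction to $N$ of such a polymatroid. A family of blocks is combined by identifying their fifteen original coordinates and no others. The bound that it gives is the largest score of a nonzero vector extending to all of them.

We use a symmetric four-parameter family of vectors; related coordinates appear in~\cite{MC}. With $e=v+\beta+\gamma$, define $h=h[v,\alpha,\beta,\gamma]$ by
\begin{equation}
\begin{array}{c|c}
S&h_S\\\hline
A,B&2e+2\alpha-\gamma\\
C,D&2e+\alpha\\
AB&3e+2\alpha+\beta-\gamma\\
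AC,AD,BC,BD&3e+2\alpha\\
CD\text{ and all }|S|\ge3&4e+2\alpha
\end{array}
\label{eq:family}
\end{equation}
This vector depends linearly on its parameters. It has $-\Ing=v$, $I(A;B\mid C)=\alpha$, $I(B;C\mid A)=\beta$, and $I(C;D\mid B)=\gamma$.

\begin{lemma}\label{lem:mono}
Let $v,v_0>0$, and suppose that $(\alpha,\beta,\gamma)/v\ge(\alpha_0,\beta_0,\gamma_0)/v_0$ coordinatewise. If $h[v_0,\alpha_0,\beta_0,\gamma_0]$ extends to a block, or satisfies a valid linear information inequality, then so does $h[v,\alpha,\beta,\gamma]$.
\end{lemma}

\begin{proof}
Either condition defines a convex cone containing all entropy vectors. It therefore suffices to realize $h[0,1,0,0]$, $h[0,0,1,0]$, and $h[0,0,0,1]$. For independent uniform bits $w,x,y,z$, they are the entropy vectors, in bits, of
\begin{gather*}
\bigl((x,y),(x,y),x,y\bigr),\qquad
\bigl((w,x),(y,z),(w,y),(x,z)\bigr),\\
\bigl(w\oplus y,\;x\oplus z,\;(w,x),\;(y,z)\bigr),
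\end{gather*}
respectively.
\end{proof}

\section{Anchored Copy Programs}
\label{sec:anchored}

Let $Q\in N$. A step $F=X:Z$ is \emph{anchored at $Q$} if $H(Q\mid Z)=0$ at every point of the block of the preceding steps that satisfies $h_{CD}=h_N$. This holds in particular when $Q$ belongs to $Z$. A program is anchored at $Q$ if all its steps are, and it is \emph{anchored} if it is anchored at some $Q\in N$. The equality $h_{CD}=h_N$ serves only to define the class; it is not added to any block. The class is invariant under the exchanges $A\leftrightarrow B$ and $C\leftrightarrow D$.

The programs used in~\cite{Chang} are
\begin{equation}
\begin{aligned}
\cD:\ &\texttt{rs=bd:ac; t=c:adr},\\
\cR:\ &\texttt{rs=bd:ac; tu=cd:abs; v=b:acrst},\\
\cP:\ &\cR\text{ followed by }\texttt{w=b:crstv}.
\end{aligned}
\end{equation}
Together with their images under the two exchanges, $\cD$ and $\cR$ give $5/32$, and $\cP$ gives $19/124$.

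\begin{proposition}
The programs $\cD$, $\cR$, and $\cP$ are anchored at $A$.
\end{proposition}

\begin{proof}
Every conditioning tuple contains $a$, except the last one of $\cP$, which contains $c$ and $s$. Equality~\eqref{eq:C1} for the first step gives $H(a\mid cs)=h_{ACD}-h_{CD}$. This vanishes when $h_{CD}=h_N$.
\end{proof}

A book extension copies repeatedly over one nonempty set of original variables, so it is anchored as well. Anchored programs therefore prove the Zhang--Yeung inequality and all book inequalities~\cite{Book}. The latter include infinite families from~\cite{MatusInf} and~\cite{DFZ}.

To treat all anchored programs at once, we duplicate the whole ground set at each step, as in the iterated full copies of~\cite{Explore}. A \emph{double} of a polymatroid $(E,f)$ over $Z\subseteq E$ is a polymatroid $(E',f')$ extending it, together with an involution $\sigma$ of $E'$ that preserves $f'$ and fixes $Z$ pointwise, such that
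\begin{equation}
E'=E\cup\sigma E,\qquad f'(E')=2f(E)-f(Z).
\label{eq:double}
\end{equation}

\begin{lemma}\label{lem:double}
Let $h_{CD}=h_N$ and $Q\in N$. Let $\cK$ be a nonempty family of polymatroids extending $h$. Suppose that each $(E,f)\in\cK$ has a double in $\cK$ over every $Z\subseteq E$ with $f(ZQ)=f(Z)$. Then $h$ extends to the block of every program anchored at $Q$.
\end{lemma}

\begin{proof}
We represent the variables of the program by subsets of the ground set of a member $(E,f)$ of $\cK$, and give a set of variables the $f$-value of the corresponding union. This defines a polymatroid. Initially each original variable is represented by itself.

Suppose that the earlier steps are satisfied and the next step is $F=X:Z$. Let $E_Z$ be the union representing $Z$. Anchoring gives $f(E_ZQ)=f(E_Z)$, so $\cK$ contains a double over $E_Z$. Represent each component of $F$ by the $\sigma$-image of the set representing its source. Earlier values do not change, and invariance under $\sigma$ gives~\eqref{eq:C1} and~\eqref{eq:C3}. By~\eqref{eq:double}, $I(E;\sigma E\mid E_Z)=0$ in $f'$. This equality passes to subsets of $E$ and $\sigma E$, which gives~\eqref{eq:C2}.
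\end{proof}

\section{The Barrier 5/32 for Anchors $C$ and $D$}
\label{sec:532}

\begin{theorem}\label{thm:532}
The vector $h[5,0,3,0]$, whose score is $5/32$, extends to the block of every program anchored at $C$ or at $D$.
\end{theorem}

\begin{proof}
By symmetry it suffices to treat $C$. Consider a finite simple bipartite graph with an edge named $D$ whose ends are named $A$ and $B$. Let $E$ consist of its vertices, its edges, and one further element $C$.

For a set $W$ of vertices, with $m$ of one color and $n$ of the other, put $q(W)=q_{m,n}$, where
\begin{equation}
(q_{m,n})_{0\le m,n\le2}=
\begin{pmatrix}16&8&3\\8&5&2\\3&2&1\end{pmatrix}
\end{equation}
and all other entries are zero. Every row and column is nonincreasing and convex, and
\begin{equation}
q_{m+1,n}+q_{m,n+1}\le q_{m,n}.
\label{eq:half}
\end{equation}
Hence $q$ is nonincreasing and supermodular.

For $S\subseteq E$, let $\partial S$ consist of the vertices that belong to $S$ or lie on an edge of $S$. Let $W(S)$ consist of those that belong to $S$ or lie on at least two edges of $S$. Put $\psi(S)=0$ if $C\in S$ or if some edge of $S$ has both ends in $W(S)$. Otherwise put $\psi(S)=q(W(S))$. Define
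\begin{equation}
f(S)=16+8|\partial S|-\psi(S).
\end{equation}
Then $\psi$ is nonincreasing, $f$ is nondecreasing, $f(\varnothing)=0$, and $f$ restricts to $h[5,0,3,0]$ on $N$. With $t=|(\partial X\cap\partial Y)\setminus\partial Z|$, inequality~\eqref{eq:sub} reads
\begin{equation}
\psi(ZX)+\psi(ZY)\le\psi(Z)+\psi(ZXY)+8t.
\label{eq:psiC}
\end{equation}
If a term on the left vanishes, this follows from monotonicity. Assume that both are positive, and put $W_1=W(ZX)$ and $W_2=W(ZY)$.

Suppose that $t\ge1$. If $W_1$ or $W_2$ is nonempty, one term on the left is at most $8$ and the other is at most $\psi(Z)$. If both are empty, then $ZX$ and $ZY$ are matchings, and the edges $X,Y$ share one vertex. In that case~\eqref{eq:psiC} reads $32\le16+8+8$.

Suppose that $t=0$. A common end of $X$ and $Y$ lies in $\partial Z$, so $W(ZXY)=W_1\cup W_2$. If no edge of $ZXY$ has both ends in this set, then~\eqref{eq:psiC} follows from supermodularity and $W(Z)\subseteq W_1\cap W_2$.

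Otherwise take such an edge. If it were $X$, it would have an end outside $W_1$, because $\psi(ZX)>0$. That end would lie in $W_2\setminus\partial Z$ and hence equal $Y$, contrary to $t=0$. Likewise the edge is not $Y$. So it belongs to $Z$, and has one end in $W_1\setminus W_2$ and the other in $W_2\setminus W_1$. The ends have opposite colors, so~\eqref{eq:half} gives $q(W_1)+q(W_2)\le q(W(Z))$. Thus $f$ is a polymatroid.

If $f(ZC)=f(Z)$, then $f(Z)=16+8|\partial Z|$. Glue two copies of the graph along the subgraph induced by $\partial Z$, and let $\sigma$ exchange the copies and fix $C$. Old values of $f$ are unchanged, and counting vertices gives~\eqref{eq:double}. Lemma~\ref{lem:double} now applies.
\end{proof}

\section{A Rank Function from Lattices}
\label{sec:lattice}

From now on we fix
\begin{equation}
\begin{aligned}
\tau&=\tfrac1{17}\ln\tfrac43,&
v&=2\ln\tfrac{56}{37}+3\tau,&
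\alpha&=34\tau,\\
\beta&=\ln\tfrac{37}{21},&
\gamma&=\ln\tfrac{1369}{1344},
\end{aligned}
\label{eq:par}
\end{equation}
and put $\hat h=h[v,\alpha,\beta,\gamma]$. Then $e=\ln\frac{37}9+3\tau$, and the score of $\hat h$ is the number $\rho$ in~\eqref{eq:rho}. Numerically,
\begin{equation}
\begin{aligned}
\tau&\approx0.016922,& v&\approx0.879635,& \alpha&\approx0.575364,\\
\beta&\approx0.566395,& \gamma&\approx0.018430,& \hat h_N&\approx7.008571.
\end{aligned}
\label{eq:num}
\end{equation}

Let $V$ be a finite-dimensional rational vector space with a rational symmetric bilinear form of signature $(1,\dim V-1)$, and let $\Lambda$ be a lattice spanning $V$. A subspace $U$ is \emph{timelike} if it contains a vector of positive square. In that case $V=U\oplus U^\perp$, and the negative of the form is Euclidean on $U^\perp$. Let $\pi_U$ denote the projection onto $U^\perp$.

For timelike $U$, let $\Delta(U)$ be the absolute value of the Gram determinant of a $\mathbb Z$-basis of $U\cap\Lambda$. If $U\subseteq U_1$, extend this basis to one of $U_1\cap\Lambda$. Taking a Schur complement gives
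\begin{equation}
\Delta(U_1)/\Delta(U)=\operatorname{covol}\bigl(\pi_U(U_1\cap\Lambda)\bigr)^2.
\label{eq:schur}
\end{equation}
With a constant $\kappa$ to be fixed below, put
\begin{equation}
\delta(U)=\ln\Delta(U)+(3\tau-\ln576)\dim U+\kappa.
\end{equation}
For a nonempty set $S$ of vectors of positive square, define
\begin{equation}
k(S)=\min\{\delta(U):U\supseteq S\}.
\label{eq:k}
\end{equation}
The minimum exists, because the values of $\Delta$ are positive rationals with a common denominator. The function $k$ is nondecreasing and depends only on the span $\langle S\rangle$.

\begin{lemma}\label{lem:k}
If $U_1\cap U_2$ is timelike, then
\begin{equation}
\delta(U_1)+\delta(U_2)\ge\delta(U_1+U_2)+\delta(U_1\cap U_2).
\label{eq:dsub}
\end{equation}
Consequently, $k(S)+k(T)\ge k(S\cup T)+k(S\cap T)$ whenever $S\cap T\ne\varnothing$.
\end{lemma}

\begin{proof}
Put $U=U_1\cap U_2$. The map $\pi_{U_1}$ sends $\pi_U(U_2\cap\Lambda)$ injectively onto a sublattice of finite index in $\pi_{U_1}((U_1+U_2)\cap\Lambda)$. On the Euclidean space $U^\perp$ it is an orthogonal projection, so it does not increase volumes. By~\eqref{eq:schur},
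\[
\Delta(U_1+U_2)/\Delta(U_1)\le\Delta(U_2)/\Delta(U).
\]
The other terms of $\delta$ cancel, which proves~\eqref{eq:dsub}. Applying it to minimizers for $S$ and $T$ proves the last claim.
\end{proof}

Our initial space is $V_0=\mathbb Q^3$, with quadratic form $x_0^2-x_1^2-x_2^2$. We identify the four original variables with the vectors
\begin{equation}
\begin{aligned}
A&=(60,-24,0),& B&=(88,24,0),\\
C&=(74,0,37),& D&=(74,0,-37).
\end{aligned}
\label{eq:vectors}
\end{equation}
They have positive squares and satisfy $A+B=C+D$. Any three of them form a basis of the same lattice $\Lambda_0$. Choose $\kappa$ so that $\delta(V_0)=\hat h_N$.

\begin{table}[ht]
\caption{Values in the initial lattice}
\label{tab:base}
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
$S$&$\Delta(\langle S\rangle)$&$\delta(V_0)-\delta(\langle S\rangle)$&$k(S)-\hat h_S$\\
\midrule
$A$&$3024$&$2e+\gamma$&$0$\\
$B$&$7168$&$2e+\gamma-51\tau$&$51\tau$\\
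$C,D$&$3\cdot37^2$&$2e-17\tau$&$51\tau$\\
$AB$&$9216\cdot37^2$&$e-\beta+\gamma$&$0$\\
$AC,AD$&$144\cdot37^3$&$e$&$0$\\
$BC,BD$&$256\cdot37^3$&$e-34\tau$&$34\tau$\\
$CD$&$16\cdot37^4$&$3\tau$&$3\tau$\\
$|S|\ge3$&$9216\cdot37^4$&$0$&$0$\\
\bottomrule
\end{tabular}
\end{table}

The two middle columns of Table~\ref{tab:base} follow directly from~\eqref{eq:vectors} and~\eqref{eq:par}. The last column follows from~\eqref{eq:family} once we know that $k(S)=\delta(\langle S\rangle)$. All entries of the third column are nonnegative, so it remains only to compare a line $\langle X\rangle$, for $X\in N$, with a plane $U$ containing it. Choose $Y\in N$ outside $U$. Then~\eqref{eq:dsub} gives
\[
\delta(U)-\delta(\langle X\rangle)\ge\delta(V_0)-\delta(\langle XY\rangle)\ge0,
\]
as required.

We now define \emph{configurations} recursively. Each consists of a space $V$, a lattice $\Lambda$, a finite spanning set $E\subseteq\Lambda$, and a set of ordered quadruples covering $E$, called \emph{cells}. The initial configuration is $(V_0,\Lambda_0,N)$, with the single cell $(A,B,C,D)$.

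Given a configuration and a set $Z\subseteq E$, choose a subspace $U\supseteq ZA$ with $\delta(U)=k(ZA)$. Form the orthogonal sum
\[
V'=U\oplus U^\perp\oplus U^\perp,
\]
and identify $V$ with its first two summands. The form on $V'$ still has exactly one positive direction. Let $\sigma$ be the isometry exchanging the last two summands. The new configuration has lattice $\Lambda'=\Lambda+\sigma\Lambda$ and ground set $E'=E\cup\sigma E$. Its cells are the old cells and their $\sigma$-images. Primes denote the functions of the new configuration, formed with the same constant $\kappa$.

\begin{lemma}\label{lem:glue}
The function $k'$ is invariant under $\sigma$, agrees with $k$ on nonempty subsets of $E$, and satisfies $k'(E')=2k(E)-k(ZA)$.
\end{lemma}

\begin{proof}
Invariance is immediate. Every subspace of $V'$ containing $V$ has the form $V+\sigma U_1$ with $U\subseteq U_1\subseteq V$. For $x,y\in\Lambda$, the vector $x+\sigma y$ lies in it exactly when $y\in U_1$. Hence
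\[
(V+\sigma U_1)\cap\Lambda'=\Lambda+\sigma(U_1\cap\Lambda).
\]
The case $U_1=U$ shows that $V\cap\Lambda'=\Lambda$, so $\delta'=\delta$ on timelike subspaces of $V$. In general, \eqref{eq:schur} and the minimality of $U$ give
\begin{equation}
\delta'(V+\sigma U_1)-\delta(V)=\delta(U_1)-\delta(U)\ge0.
\label{eq:grow}
\end{equation}
If a subspace $W\subseteq V'$ contains a nonempty set $S\subseteq E$, then~\eqref{eq:dsub} and~\eqref{eq:grow} yield
\[
\delta'(W)-\delta(W\cap V)\ge\delta'(W+V)-\delta(V)\ge0.
\]
Thus $k'(S)=k(S)$. The last assertion is~\eqref{eq:grow} with $U_1=V$.
\end{proof}

Every cell therefore has the form $(A,B',C',D')$, with $A+B'=C'+D'$, and $k$ takes the same values on it as on the initial cell. Color $B'$ black and $C',D'$ white; this is consistent, since the color of a vector is determined by its square. Call $C'$ and $D'$ \emph{partners}, and join $B'$ to each of them by an edge. Doing so for all cells defines a bipartite graph on $E\setminus\{A\}$.

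\begin{lemma}\label{lem:partners}
Passing to a new configuration creates no edges or pairs of partners within the old ground set. In every configuration, partners $X,Y$ have exactly one common neighbor, namely $X+Y-A$.
\end{lemma}

\begin{proof}
We have $V\cap\sigma V=U$. An old element in the $\sigma$-image of a cell is therefore fixed by $\sigma$, and belongs to the cell itself. This proves the first claim.

For the second, use induction, and assume by symmetry that $X,Y$ are partners in an old cell. A new common neighbor would be $\sigma T$ for some $T\in E\setminus U$. Every cell containing $\sigma T$ lies in $\sigma E$, so $X,Y\in U$. Then $T$ is also a common neighbor. By induction $T=X+Y-A\in U$, a contradiction.
\end{proof}

\section{A Function on Bipartite Graphs}
\label{sec:graphs}

The last column of Table~\ref{tab:base} will be removed by a correction that depends on induced subgraphs. In a graph with black and white color classes, a \emph{missing edge} is a nonadjacent pair of vertices of opposite colors.

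Let $S$ be a nonempty set with $m$ vertices of one color and $n$ of the other. Call $S$ \emph{null} if it contains two missing edges with a common vertex. Call it \emph{full} if it contains no missing edge and $m,n\le3$. Otherwise call it \emph{plain}. Define
\begin{equation}
\phi(S)=
\begin{cases}
p_{m,n}&\text{if $S$ is full},\\
u_{|S|}&\text{if $S$ is plain},\\
0&\text{if $S$ is null},
\end{cases}
\label{eq:phi}
\end{equation}
where $(u_2,u_3,u_4,u_5)=(17,10,5,2)$, $u_s=0$ for $s\ge6$, and
\begin{equation}
(p_{m,n})_{0\le m,n\le3}=
\begin{pmatrix}
*&54&27&12\\
54&37&20&9\\
27&20&13&6\\
12&9&6&3
\end{pmatrix}.
\label{eq:p}
\end{equation}
Nonempty subsets of full sets are full, and supersets of null sets are null. Also $p_{m,n}\ge u_{m+n}$ for $m+n\ge2$. It follows that $\phi$ is nonincreasing, and that $\phi(S)\ge u_{|S|}$ whenever $|S|\ge2$ and $S$ is not null.

\begin{lemma}\label{lem:phi}
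Let $Z$ be nonempty, let $X,Y\notin Z$ be distinct vertices, and put $\eps=\phi(ZX)+\phi(ZY)-\phi(Z)$.
\begin{enumerate}
\item[(a)] We have $\eps\le\phi(ZXY)$.
\item[(b)] If $X,Y$ have the same color and no common neighbor in $Z$, then $\eps\le0$.
\item[(c)] If they have exactly one common neighbor in $Z$ and $|Z|\ge2$, then $\eps\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\eps>0$. By monotonicity, neither $ZX$ nor $ZY$ is then null. Put $s=|Z|$. There are four cases.

\emph{Both $ZX$ and $ZY$ are plain.} For $s=1,2,3,4$, the number $2u_{s+1}$ is $34,20,10,4$, and for larger $s$ it is zero. It exceeds $\phi(Z)$ only when $Z$ is a missing edge, and then $\eps=3$. Since $ZX$ and $ZY$ are not null, each of $X,Y$ is adjacent to the vertex of $Z$ of the opposite color. So they have a common neighbor if their colors agree. Moreover, $ZXY$ is not null, and $\phi(ZXY)\ge5$.

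\emph{One set, say $ZX$, is full, and the other is plain.} Here $\eps$ is $u_{s+1}$ minus a difference of adjacent entries of~\eqref{eq:p}. It is positive only for the differences $27-20$ and $12-9$. Thus $Z$ has a single color, $X$ has the other, and $(s,\eps)$ is $(2,3)$ or $(3,2)$.

If $Y$ has the color of $X$, then $Y$ has a neighbor in $Z$, which is also adjacent to $X$, and all missing edges of $ZXY$ lie in $ZY$. If $Y$ has the color of $Z$, then $ZXY$ has at most one missing edge. In both situations $ZXY$ is not null, so $\phi(ZXY)\ge u_{s+2}\ge\eps$.

\emph{Both sets are full, and $X,Y$ have the same color.} Let $Z$ have $n$ vertices of that color and $m$ of the other. Then $X,Y$ have $m$ common neighbors in $Z$, and $\eps=2p_{m,n+1}-p_{m,n}$. This is nonpositive if $m=0$ or $n=2$, and equals $3$ if $m=n=1$. This proves (b) and (c). For $n\le1$ the set $ZXY$ is full, and (a) is the convexity of the rows of~\eqref{eq:p}.

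\emph{Both sets are full, and $X,Y$ have opposite colors.} Up to symmetry, the color counts of $Z$ are $(0,1)$, $(0,2)$, $(1,1)$, $(1,2)$, or $(2,2)$. The corresponding values of $\eps$ are $10,5,3,2,-1$, and each is at most $u_{s+2}$. The set $ZXY$ has at most one missing edge, so (a) follows.
\end{proof}

\section{The Barrier 1/8}
\label{sec:main}

Fix a configuration with ground set $E$. Call a nonempty set $S\subseteq E$ \emph{free} if it contains neither $A$ nor a pair of partners. Put $f(\varnothing)=0$, and put $f(S)=k(SA)$ for nonempty sets that are not free. For free sets, put
\begin{equation}
f(S)=\min\bigl\{k(SA),\;k(S)+\tau(3-\phi(S))\bigr\}.
\label{eq:f}
\end{equation}

\begin{proposition}\label{prop:poly}
The function $f$ is a polymatroid whose restriction to every cell is $\hat h$.
\end{proposition}

\begin{proof}
The correction $\tau(3-\phi)$ equals $-51\tau$ on a vertex and $-34\tau$ on an edge. The claim about cells follows from Table~\ref{tab:base}.

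For nonempty $S$, write $f(S)=k(SA)-\psi(S)$. Thus $\psi$ vanishes on sets that are not free, and on free sets
\begin{equation}
\psi(S)=\max\bigl\{0,\;k(SA)-k(S)+\tau(\phi(S)-3)\bigr\}.
\label{eq:psi}
\end{equation}
By Lemma~\ref{lem:k}, the difference $k(SA)-k(S)$ is nonincreasing, and $S\mapsto k(SA)$ is submodular. Hence $\psi$ is nonincreasing. Since $f$ is positive on singletons, $f$ is nondecreasing. It remains to prove~\eqref{eq:sub}.

First let $Z\ne\varnothing$. If $\psi(ZX)$ or $\psi(ZY)$ vanishes, then $\psi(ZXY)=0$ and $\psi(ZX)+\psi(ZY)\le\psi(Z)$. In that case~\eqref{eq:sub} follows from submodularity of $k(SA)$.

Otherwise $Z$, $ZX$, and $ZY$ are free, and the second term of~\eqref{eq:f} is the minimum for each of them. With $\eps$ as in Lemma~\ref{lem:phi}, Lemma~\ref{lem:k} gives
\begin{equation}
f(ZX)+f(ZY)-f(Z)\ge k(ZXY)+\tau(3-\eps).
\label{eq:key}
\end{equation}
If $X,Y$ are not partners, then $ZXY$ is free. By Lemma~\ref{lem:phi}(a), the right side of~\eqref{eq:key} is at least $f(ZXY)$.

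Suppose that $X,Y$ are partners, so that $f(ZXY)=k(ZXYA)$. By Lemma~\ref{lem:partners}, their only common neighbor is $T=X+Y-A$. We distinguish three cases.
\begin{enumerate}
\item If $T\notin Z$, then $\eps\le0$ by Lemma~\ref{lem:phi}(b). Also
\[
k(ZXYA)-k(ZXY)\le k(XYA)-k(XY)=3\tau,
\]
so~\eqref{eq:key} suffices.
\item If $T\in Z$ and $|Z|\ge2$, then $\eps\le3$ by Lemma~\ref{lem:phi}(c). Now $A$ lies in the span of $ZXY$, so $k(ZXYA)=k(ZXY)$. Again~\eqref{eq:key} suffices.
\item If $Z=\{T\}$, then all the sets lie in one cell, and~\eqref{eq:sub} is the inequality $\gamma\ge0$.
\end{enumerate}

Finally let $Z=\varnothing$. If $X,Y$ lie in a common cell, then~\eqref{eq:sub} can be read from~\eqref{eq:family}. Otherwise $XY$ is free, and~\eqref{eq:psi} gives $\psi(XY)\ge14\tau$. A black vertex has $\psi=e+\beta$ and a white vertex has $\psi=e+\alpha$, where $\beta<\alpha$. Since $k(XYA)\le k(XA)+k(YA)-k(A)$, we obtain
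\[
\begin{aligned}
f(XY)-f(X)-f(Y)&\le2(e+\alpha)-\hat h_A-14\tau\\
&=\gamma-14\tau<0.
\end{aligned}
\]
This completes the proof of~\eqref{eq:sub}.
\end{proof}

To include the catalogues, we use one result of Chang~\cite[Section~VII]{Chang}, established there by exact computer certificates. In our notation it states that
\[
h'=\tfrac1{248}\,h[38,14,17,0]
\]
satisfies every permutation of every inequality in the catalogues of~\cite{DFZ,Cs13,Cs16}. It also states that $h'$ extends to the $852$ blocks obtained from their $213$ programs by the two exchanges. We call these inequalities and blocks the \emph{catalogue constraints}.

\begin{theorem}\label{thm:main}
The vector $\hat h$ extends to the block of every anchored copy program, and it satisfies the catalogue constraints. Consequently, any family of such blocks and constraints, combined through the fifteen original coordinates, gives a bound of at least $\rho>0.1255$.
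\end{theorem}

\begin{proof}
Let $\cK$ consist of the polymatroids of Proposition~\ref{prop:poly}, over all configurations. Suppose that $(E,f)\in\cK$ and $f(ZA)=f(Z)$. Form the new configuration determined by $Z$, with polymatroid $f'$. By Lemmas~\ref{lem:glue} and~\ref{lem:partners}, $f'$ extends $f$. It is invariant under $\sigma$, which fixes $Z$ pointwise. Since $f$ and $k$ agree on sets containing $A$,
\[
f'(E')=2k(E)-k(ZA)=2f(E)-f(Z).
\]
Thus $f'$ is a double over $Z$. By Lemma~\ref{lem:double}, $\hat h$ extends to the block of every program anchored at $A$. The same holds for $B$, because $\hat h$ is invariant under $A\leftrightarrow B$.

By~\eqref{eq:num}, both $\alpha/v$ and $\beta/v$ exceed $3/5$, and $\gamma>0$. Lemma~\ref{lem:mono} and Theorem~\ref{thm:532} therefore cover the anchors $C$ and $D$. Since $14/38<17/38<3/5$, Lemma~\ref{lem:mono} applied to $248h'$ covers the catalogue constraints. Finally, the score of $\hat h$ is $\rho$.
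\end{proof}

\section{Discussion}

Let $M_{\mathrm{anch}}$ be the bound given by all anchored programs together. Theorem~\ref{thm:main} and Chang's program $\cP$ give
\begin{equation}
0.1255<M_{\mathrm{anch}}\le\frac{19}{124}<0.1533.
\end{equation}
We do not determine $M_{\mathrm{anch}}$, and we do not claim that the constants in our construction are optimal. A proof of $M\le1/8$ by copy blocks would have to use a program that is neither anchored nor catalogued. In particular, appending any number of steps conditioned on $a$ to $\cP$ cannot produce one.

We have not shown that $\hat h$ is almost entropic, so the theorem does not imply $M\ge\rho$. It gives an alternative: either $M\ge\rho$, well above the score constructed in~\cite{BN}, or the bounds from anchored programs do not converge to $M$.

The anchor is used in the last equality of~\eqref{eq:double}. The correction in~\eqref{eq:f} is absent from sets containing $A$, so conditional independence over them is inherited from the lattice. Our argument gives no such equality over a set that does not determine $A$.

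\section{Reproducibility}

The finite data in the proofs are the four vectors~\eqref{eq:vectors}, the arrays $q$, $p$, and $u$, and the logarithms in~\eqref{eq:par}. Table~\ref{tab:base} needs only determinants of order at most three, and every numerical comparison follows from the approximations~\eqref{eq:num}. The statements about anchored programs can thus be checked by hand. Only the assertion about the catalogue constraints depends on a computation, namely the certificates for $h'$ supplied with~\cite{Chang}, which we cite and have not rerun.

\end{document}
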